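# Multiphase Ranking Depth versus Polynomial Degree in Rational and Real Single-Path Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiphase-linear ranking function (MΦRF) of a given depth can be found by linear programming, but the depth that a loop needs may be exponential in its size. We ask how much shorter a termination argument can be if it uses polynomials instead of linear functions and puts them in no order. For single-path linear-constraint loops over the rationals or reals, the largest possible saving is quadratic, up to factors polynomial in the size of the loop and in the logarithm of the degree.

Suppose that each transition of a loop of size $L$ is ranked by some member of a set of polynomials whose degrees sum to $D$. We prove that the loop has an MΦRF of depth $D^2(L+\log D)^{O(1)}$. Hence the existing linear-programming procedure proves termination in time polynomial in $L$ and $D$, without being given the polynomials. The exponent 2 is optimal, even when all the polynomials are linear, and the dependence on $L$ cannot be removed.

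## 1 Introduction

A termination prover has to choose a class of ranking functions in which to search. A richer class may contain shorter proofs, but searching it usually costs more. To judge this trade-off, one needs to know how much shorter the proofs can be.

We study this question for *single-path linear-constraint* (SLC) loops, whose transitions are the solutions of a system of linear inequalities. An example is

$$\mathtt{while}\ (x_1\ge0)\ \mathtt{do}\ x_1'=x_1+x_2,\ x_2'=x_2-1 .$$

The polynomial $2x_1+(x_2+1)^2$ is nonnegative under the guard and drops by 1 in every iteration. The loop also has the *multiphase-linear ranking function* $\langle x_2+1,\,x_1\rangle$: the first component always decreases, and once it is negative the second decreases too. The number of components is called the *depth*.

These two proofs are found by different methods. Polynomial ranking functions are sought by semidefinite relaxation [6], by solving semialgebraic systems [5], or in weak theories of arithmetic [16]. An MΦRF of depth $d$ is found by a linear program of size polynomial in $d$ and the loop [2]. Tools therefore try increasing depths. It is conceivable that a loop with a quadratic ranking function, for instance, forces this search to an exponential depth. We show that this does not happen.

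Call a finite set of polynomials a *cover* of a loop if, on every transition, some member starts nonnegative and drops by at least 1. Its *total degree* is the sum of the degrees of its members. Polynomial ranking functions, their lexicographic and multiphase versions, and disjunctive transition invariants [11] built from them all give covers.

Earlier depth bounds concern linear functions. Ben-Amram and Genaim [2] convert a lexicographic linear ranking function into an MΦRF with no increase in depth. Zhao, Zhao and Gan [15, Theorem 19], answering a conjecture of [3], convert a cover by $D$ linear functions into an MΦRF of depth at most $3^D$. They also show that existence of an MΦRF is coNP-complete.

Our main result (Theorem 4.3) is that a rational or real SLC loop of size $L$, with a cover of total degree $D$, has an MΦRF of depth at most

$$D^2\,(L+\log D)^{O(1)}. \tag{1}$$

The coefficients of the cover are arbitrary reals and do not enter the bound. For linear covers, (1) replaces an exponential dependence on $D$ by a nearly quadratic one, at the price of a factor polynomial in $L$.

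Both features of the bound are necessary. There are loops of size $O(k)$ that are covered by $O(k^22^k)$ linear functions and need depth at least $4^k/2$ (Theorem 5.2). If $L$ is ignored, there is no bound at all for quadratic ranking functions, and no polynomial bound for linear covers (Theorem 5.3).

Our starting point is the displacement representation of Ben-Amram, Doménech and Genaim [1]. In it, a finite sequence of vectors, which we call a *chain*, witnesses that there is no MΦRF of a given depth. They also show that on the recurrent sets found by their algorithm, no nonnegative linear function decreases. We prove a finite counterpart for polynomials: a long enough chain yields a transition on which each of several prescribed polynomials keeps its sign and does not decrease in absolute value. The difficulty is that the loop may well have an MΦRF of larger depth. Exact eigenvectors need not exist, so we work with approximate ones.

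Section 2 fixes definitions. Section 3 extracts approximate eigenvectors from a chain. Section 4 proves (1) and its consequences, and Section 5 proves the lower bounds. Section 6 concludes and discusses related work.

## 2 Preliminaries

Inequalities between vectors are componentwise. For a vector $r$, we write $|r|$ for the vector of absolute values and $\|r\|$ for the Euclidean norm. Linear functions may have a constant term.

### 2.1 Single-Path Linear-Constraint Loops

Following [1], we describe a transition $(x,x')$ by $x$ and the *displacement* $y=x'-x$. An SLC loop $\mathcal Q$ with $n$ variables is then a system of $M$ inequalities

$$Gx+Hy+g\ge0 \tag{2}$$

with integer coefficients. Its left-hand side is the *slack* of the transition. The *size* of the loop is the least integer $L\ge2$ such that $n,M\le L$ and all coefficients have absolute value at most $2^L$. It is polynomially related to the bit-size.

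The loop is *rational* or *real* according to the range of its variables. A *run* is a sequence of states in which consecutive states form transitions. A *polynomial run* is an infinite real run $x(0),x(1),\dots$ whose coordinates are polynomials in the index.

### 2.2 Multiphase Ranking Functions and Chains

A tuple $\langle\rho_1,\dots,\rho_d\rangle$ of linear functions is an MΦRF if each transition has an index $i$ such that

- $\rho_j(x)-\rho_j(x')\ge1$ for all $j\le i$;
- $\rho_i(x)\ge0$, and $\rho_j(x)\le0$ for all $j<i$.

**Definition 2.1.** A *chain of length $d$* is a sequence $z_0,\dots,z_{d+1}\in\mathbb R^n$ whose *slacks*
$$s_0=Gz_0+Hz_1+g,\qquad s_j=Gz_j+Hz_{j+1}\quad(1\le j\le d)$$
are all nonnegative.

**Lemma 2.2** ([1, Section 5]). *A rational or real SLC loop has an MΦRF of depth at most $d$ iff it has no chain of length $d$.*

An *annihilator* of $G+tH$ is a row of polynomials $\mu(t)=\sum_l\mu_lt^l$ with $\mu(t)(G+tH)=0$. Comparing coefficients shows that every sequence of vectors $u_l$ then satisfies

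$$\sum_l\mu_l\,(Gu_l+Hu_{l+1})=0. \tag{3}$$

### 2.3 Covers

**Definition 2.3.** A polynomial $p$ with real coefficients *ranks* a pair $(x,x')$ if $p(x)\ge0$ and $p(x)-p(x')\ge1$. A finite set of polynomials is a *cover* of $\mathcal Q$ if each transition is ranked by one of them. A pair is *monotone* for $p$ if either $p(x)=p(x')=0$, or $p(x)\ne0$ and $p(x')/p(x)\ge1$.

A pair that is monotone for $p$ is not ranked by $p$. The pairs ranked by $p$ form a closed set, and the rational solutions of (2) are dense among its real solutions. Thus a cover of a rational loop also covers the corresponding real loop, and we may work over $\mathbb R$.

### 2.4 Classical Tools

We use the following facts.

- *Stiemke's theorem* [12, Chapter 7]. If no $u$ satisfies $0\ne Au\ge0$, then $\mu A=0$ for some row $\mu$ with all entries positive.
- *Size of optima* [12, Chapter 10]. The optimal value of a rational linear program, if finite, has bit-size polynomial in that of the program.
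- *Chebyshev's inequality.* A univariate polynomial of degree at most $D$ that is bounded in absolute value by $B$ on $[-1,1]$ is bounded by $B(2|t|)^D$ for $|t|\ge1$.
- *Kellogg's inequality* [8]. If a real homogeneous polynomial of degree $q$ is bounded in absolute value by $B$ on the Euclidean unit sphere, then its gradient has norm at most $qB$ there.

## 3 Approximate eigenvectors from long chains

Suppose that $0\ne(G+\lambda H)u\ge0$ for some $\lambda>0$. Adding $Nu$ to a state and $N\lambda u$ to its displacement then improves some constraints and harms none. For large $N$, a polynomial that depends on the direction $u$ tends to grow on the resulting transition, since the added component is multiplied by $1+\lambda$.

A long chain need not provide such a $u$. In this section we show that it provides either a polynomial run or a whole ball of vectors that behave almost like $u$.

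### 3.1 Finding a mode

**Definition 3.1.** Let $0<\eta\le1$. An *$\eta$-mode* consists of a rate $\lambda>0$ and vectors $u_0,\dots,u_{n+1}$ such that $r_l=(G+\lambda H)u_l+\lambda Hu_{l+1}$ satisfies
$$0\ne r_0\ge0,\qquad |r_l|\le\eta^lr_0\quad(1\le l\le n).$$

A vector $u$ as above, followed by zeros, is an $\eta$-mode for every $\eta$. We call it an *exact mode*. We first prove two auxiliary lemmas about the slacks in the middle of a chain.

**Lemma 3.2.** *If a chain has $s_{j_0}=\dots=s_{j_0+n-1}=0$ for some $j_0\ge1$, then the loop has a polynomial run.*

*Proof.* Let $V_0=\mathbb R^n$ and $V_{i+1}=\{z: Gz+Hz'=0\text{ for some }z'\in V_i\}$. These subspaces decrease, so $V_n=V_{n+1}$. Choosing $z'$ for each element of a basis gives a linear map $F:V_n\to V_n$ with $Gz+HFz=0$.

By assumption $z_{j_0}\in V_n$. Write $z_{j_0}=a+b$, where $F^na=0$ and $b$ lies in an invariant subspace on which $F$ is invertible. Define
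$$\tilde z_j=z_j-F^{j-j_0}b\quad(j\le j_0),\qquad \tilde z_j=F^{j-j_0}a\quad(j\ge j_0).$$
This sequence is eventually zero. Its slacks are $s_j$ for $j<j_0$ and zero afterwards. The polynomial $x(\tau)=\sum_j\binom\tau j\tilde z_j$ has displacement $\sum_j\binom\tau j\tilde z_{j+1}$. Its slack at $\tau\in\mathbb N$ is therefore $\sum_{j<j_0}\binom\tau js_j\ge0$. ∎

The next lemma is a two-sided, quantitative form of a growth estimate of Wang and Tan [13, Section 3.2].

**Lemma 3.3.** *There is $\beta=O(L^2)$, with $\beta\ge1$, for which the following holds. Suppose that the loop has no exact mode. Given a chain of length $2j_0$, with $j_0>n$, put $\sigma_a=\|s_{j_0+a}\|_\infty$ and $S=\max_{|a|\le n}\sigma_a$. Then $\sigma_a\le e^{\beta|a|}S$ whenever $|a|<j_0-n$.*

*Proof.* The minors of $G+tH$ are integer polynomials of degree at most $n$, with coefficients bounded by $C=L!\,2^{L(L+1)}$. A nonzero minor has the sign of its highest coefficient at $t=C+1$. It has the sign of its lowest nonzero coefficient at $t=1/(C+1)$.

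By Stiemke's theorem, the rows of $G+(C+1)H$ have a linear dependence with positive coefficients. Decompose it into extreme rays of the cone of nonnegative dependences. This places every row in a minimal dependent set whose dependence is positive.

By Cramer's rule, the coefficients of such a dependence can be taken to be signed minors on a fixed set of columns. Read them as polynomials in $t$. Their product with any column of $G+tH$ is zero or a signed minor. It vanishes at $C+1$, hence identically. Adding one such annihilator for each row gives an annihilator $\mu$ with integer coefficients bounded by $MC$. Each entry $i$ of $\mu$ has a positive leading coefficient and some degree $d_i\le n$.

Put $b_j=\sum_is_{j+d_i,i}$. By (3) and nonnegativity of the slacks,
$$b_j\le MC\,(b_{j-1}+\dots+b_{j-n}).$$
The numbers $b_{j_0-n},\dots,b_{j_0-1}$ are at most $MS$, so $b_{j_0+a}\le(nMC)^{a+1}MS$ for $a\ge0$. Since $s_{j_0+a,i}\le b_{j_0+a-d_i}$, the same bound holds for $\sigma_a$. This proves the claim for $a\ge1$, with $e^\beta=(L^2C)^2L$. The case $a=0$ is trivial.

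For $a<0$, use $t=1/(C+1)$ and let $d_i$ be the lowest exponent in entry $i$. Then $b_j\le MC(b_{j+1}+\dots+b_{j+n})$. The same induction runs backwards from $b_{j_0-n+1},\dots,b_{j_0}\le MS$. ∎

To obtain a mode, we find a stretch of the chain on which the slacks are dominated by a nearly geometric sequence. We then average over this stretch with slowly varying weights.

**Lemma 3.4.** *Let $1/\eta$ be a positive integer. There is $d(L,\eta)=\eta^{-2}(L+\log\frac1\eta)^{O(1)}$ such that every loop of size at most $L$ with a chain of length $d(L,\eta)$ has a polynomial run or an $\eta$-mode.*

*Proof.* A loop with no rows has a constant run. So assume that there are rows, and that there is no exact mode. Let $\varepsilon=\ln(1+\eta)\ge\eta/2$.

*Step 1: parameters.* Choose a finite set $\Lambda$ of positive rationals, each of bit-size $O(\beta+\log\frac1\eta)$, such that every number in $[-2\beta-1,\,2\beta+1]$ is within $\varepsilon/4$ of $\ln\lambda$ for some $\lambda\in\Lambda$. For $\lambda\in\Lambda$, consider the linear program in $u_0,\dots,u_{n+1},\xi$ that minimizes $\xi\ge0$ subject to

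$$r_0\ge0,\qquad \sum_ir_{0,i}\ge1,\qquad |r_l|\le\eta^lr_0+\xi\mathbf 1\quad(1\le l\le n). \tag{4}$$

There is $\Theta=(L+\log\frac1\eta)^{O(1)}$ such that, for every $\lambda\in\Lambda$, an optimum below $2^{-\Theta}$ must be zero. It therefore suffices to satisfy (4) with $\xi<2^{-\Theta}$.

Let $T$ be the least positive integer with $3n(12/\eta)^{n-1}e^{-\varepsilon T/2}<2^{-\Theta}$, and put
$$J=n(T+1),\qquad \alpha=\frac{\varepsilon}{4J},\qquad A=\lceil\beta/\alpha\rceil+n,\qquad j_0=A+J+n+1 .$$
Then $2j_0=\eta^{-2}(L+\log\frac1\eta)^{O(1)}$. We show that a chain of length $2j_0$ suffices.

*Step 2: choosing the stretch.* Use the notation of Lemma 3.3. If $S=0$, Lemma 3.2 applies. Otherwise let $a_*$ maximize $\sigma_ae^{-\alpha a^2}$ over $|a|\le A+J$.

The maximum is at least $Se^{-\alpha n^2}$. For $|a|>A$, the value is at most $Se^{\beta|a|-\alpha a^2}<Se^{-\alpha n^2}$. Hence $|a_*|\le A$, and so $|2\alpha a_*|\le2\beta+1$. For $|j|\le J$, maximality gives
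$$\sigma_{a_*+j}\le\sigma_{a_*}e^{2\alpha a_*j+\alpha j^2}.$$
Choose $\lambda\in\Lambda$ with $|\ln\lambda-2\alpha a_*|\le\varepsilon/4$, and normalize:
$$\hat z_j=\frac{z_{j_0+a_*+j}}{\sigma_{a_*}\lambda^{j}},\qquad \hat s_j=G\hat z_j+\lambda H\hat z_{j+1}.$$
Since $\alpha j^2\le\varepsilon|j|/4$, we obtain

$$\|\hat s_0\|_\infty=1,\qquad 0\le\hat s_j\le e^{\varepsilon|j|/2}\mathbf 1\quad(|j|\le J). \tag{5}$$

*Step 3: averaging.* For a Laurent polynomial $f=\sum f_jt^j$, write $f[\hat z]=\sum f_j\hat z_j$, and likewise $f[\hat s]$. Define
$$\psi=\sum_{|j|\le T}e^{-\varepsilon|j|}t^j,\qquad u_l=\big((t-1)^l\psi^n\big)[\hat z].$$
Then $u_l+u_{l+1}=(t(t-1)^l\psi^n)[\hat z]$, so $r_l=((t-1)^l\psi^n)[\hat s]$. The coefficients of $\psi^n$ are nonnegative and its constant coefficient is at least 1. By (5), the first two conditions of (4) hold.

Let $\phi=e^{-\varepsilon T}(t^{-T}+t^{T+1})$. The coefficients of $(t-1)\psi$ are bounded in absolute value by those of $\eta\psi+\phi$. For $l\le n$, those of $(t-1)^l\psi^n$ are therefore bounded by those of
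$$(\eta\psi+\phi)^l\psi^{n-l}=\eta^l\psi^n+R_l ,$$
where $R_l$ has nonnegative coefficients and exponents in $[-J,J]$.

The norm $\nu(f)=\sum|f_j|e^{\varepsilon|j|/2}$ is submultiplicative. We have $\nu(\psi)\le1+4/\varepsilon\le9/\eta$ and $\nu(\phi)\le3e^{-\varepsilon T/2}$. Thus
$$\nu(R_l)\le n\,\nu(\phi)\big(\nu(\psi)+\nu(\phi)\big)^{n-1}<2^{-\Theta}.$$
Finally, (5) gives $|r_l|\le\eta^lr_0+\nu(R_l)\mathbf 1$, as required. ∎

### 3.2 From a mode to an expanding ball

A mode stops at $u_{n+1}$, which may be very large and need not have a successor. The next lemma replaces a finite sequence of this kind by an infinite, square-summable one. Its constants must not depend on the conditioning of the matrices, over which we have no useful control.

For real matrices $P_0,P_1$ with $n$ columns, write $(Pu)_l=P_0u_l+P_1u_{l+1}$. Let $\ell^2$ denote the square-summable sequences of vectors, indexed by $\mathbb N$.

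**Lemma 3.5.** *Assume that $\|Pv\|\ge\omega\|v\|$ on $\ell^2$ for some $\omega>0$. Suppose that $u_0,\dots,u_{n+1}$ satisfy $\|(Pu)_l\|\le\frac14(2n+2)^{-l}$ for $1\le l\le n$. Let $e=((Pu)_0,0,0,\dots)$. Then $\|e-P\tilde u\|\le\frac14$ for some $\tilde u\in\ell^2$.*

*Proof.* The range of $P$ is closed, so there is $\tilde u$ such that $f=e-P\tilde u$ is orthogonal to it. We first show that $f$ satisfies a short recurrence.

Let $\mathcal N$ consist of those $v\in\ell^2$ for which $Pv\perp Pv'$ whenever $v'\in\ell^2$ has $v'_0=0$. An element of $\mathcal N$ with $v_0=0$ is zero, so $\dim\mathcal N\le n$. Every tail $(\tilde u_j,\tilde u_{j+1},\dots)$ with $j\ge1$ belongs to $\mathcal N$. To see this, test $f$ against the images of sequences supported on indices greater than $j$.

These tails therefore span a shift-invariant space of dimension at most $n$. The eigenvalues $\zeta_i$ of the shift on this space have modulus less than 1, by square-summability. Put $q(t)=\prod_i(1-\zeta_it)$, with multiplicities. By the Cayley–Hamilton theorem,
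$$\mu(t)=q(t)\sum_{j\ge0}f_j^{\mathsf T}t^j$$
is a polynomial of degree at most $n$. The coefficient of $t^i$ in $q$ has absolute value at most $n^i$. Hence $\|\mu_l\|\le(n+1)^l\|f\|$.

Orthogonality of $f$ to the range of $P$ says that $f_j^{\mathsf T}P_0+f_{j-1}^{\mathsf T}P_1=0$ for all $j\ge0$, where $f_{-1}=0$. So $\mu$ annihilates $P_0+tP_1$, and we can apply (3) to the original finite sequence:
$$\|f\|^2=\langle f,e\rangle=\mu_0(Pu)_0=-\sum_{l=1}^n\mu_l(Pu)_l\le\tfrac14\|f\|\sum_{l=1}^n2^{-l}.$$
Thus $\|f\|\le\frac14$. ∎

**Definition 3.6.** A *$\gamma$-expanding ball* consists of a subspace $W\subseteq\mathbb R^n$ with an inner-product norm $\|\cdot\|_W$, a center $o\in W$, a rate $\lambda>0$, and a nonempty set $I$ of rows, with the following property. For each $w\in W$ with $\|w-o\|_W\le1$, there is $v\in W$ with $\|v\|_W\le\gamma$ such that $Gw+\lambda H(w+v)$ is positive on $I$ and zero on all other rows.

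**Lemma 3.7.** *Let $0<\gamma\le1$ and $\eta=\gamma/(100L^2)$. A loop of size at most $L$ with an $\eta$-mode has a $\gamma$-expanding ball.*

*Proof.* Let $I$ be the support of $r_0$, and put $\kappa=3/\gamma$. Let $\Delta$ be the diagonal matrix with entries $1/r_{0,i}$ for $i\in I$ and a parameter $N>0$ elsewhere. Set
$$P_0=\begin{pmatrix}\Delta(G+\lambda H)\\ \omega\,\mathrm{Id}\end{pmatrix},\qquad P_1=\begin{pmatrix}(\lambda/\kappa)\Delta H\\ 0\end{pmatrix}.$$
On the sequence $\kappa^lu_l$, the $l$-th output is $\kappa^l(\Delta r_l,\omega u_l)$. It does not depend on $N$, because $r_l$ vanishes outside $I$. For $1\le l\le n$,
$$\|\kappa^l\Delta r_l\|\le\sqrt L\,(\kappa\eta)^l\le\tfrac18(2n+2)^{-l}.$$
So Lemma 3.5 applies for a small $\omega>0$ that is independent of $N$.

The lower block of $P$ bounds the resulting sequences $\tilde u$ in $\ell^2$, uniformly in $N$. Let $N\to\infty$ and take a termwise convergent subsequence. Its limit $\tilde u$ is in $\ell^2$. The vectors $\tilde r_l=(G+\lambda H)\tilde u_l+(\lambda/\kappa)H\tilde u_{l+1}$ vanish outside $I$. For each $i\in I$, the scalar sequence $(\tilde r_{l,i}/r_{0,i})_l$ is within $\frac14$ of $(1,0,0,\dots)$ in the $\ell^2$ norm.

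Let $W$ be the image of the map $a\mapsto\sum_la_l\tilde u_l$ on square-summable scalar sequences, with the quotient norm. Let $o=2\tilde u_0$. A point $w$ with $\|w-o\|_W\le1$ is the image of some $a$ with $a_0\ge1$ and $\|a\|\le3$. Take $v=\kappa^{-1}\sum_la_l\tilde u_{l+1}$. Then $\|v\|_W\le3/\kappa=\gamma$, and
$$Gw+\lambda H(w+v)=\sum_la_l\tilde r_l .$$
This vanishes outside $I$, and is at least $(a_0-\frac34)r_{0,i}>0$ in each row $i\in I$. ∎

## 4 Bounding the depth by the degree

### 4.1 Constructing a monotone transition

On an expanding ball, a transition is a dilation combined with a small perturbation. The dilation increases the absolute value of a homogeneous polynomial of positive degree. The perturbation can undo this only near a complex zero, so we need a point that is far from the zeros.

**Lemma 4.1.** *Let $p\ne0$ be a real polynomial of degree at most $D\ge1$ on a Euclidean space. There is a point $w$ with $\|w\|\le1$ such that $p(w+v'+\zeta v)\ne0$ for all real vectors $v,v'$ with $\|v\|+\|v'\|\le1/(12D)$ and all complex $\zeta$ with $|\zeta|\le1$.*

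*Proof.* By rescaling, it suffices to prove this with $\|w\|\le4$ and $\|v\|+\|v'\|\le1/(3D)$.

Let $B$ be the maximum of $|p|$ on the unit ball, and put $\Phi(w)=|p(w)|/(1+\|w\|^2)^D$. This function is at least $B2^{-D}$ somewhere on the unit ball. By Chebyshev's inequality on lines through the origin, it is at most $B(8/17)^D$ when $\|w\|\ge4$. It therefore attains its maximum at a point $w$ with $\|w\|<4$.

The homogeneous polynomial $(\xi_0,\xi)\mapsto\xi_0^{2D}p(\xi/\xi_0)$ has maximum absolute value $\Phi(w)$ on the unit sphere. Apply Kellogg's inequality $j$ times and evaluate at $(1,w)$. Every $j$-th derivative of $p$ at $w$, in unit directions, is then bounded by
$$(2D)^j\,\Phi(w)\,\|(1,w)\|^{2D-j}\le(2D)^j|p(w)|.$$
Taylor's formula gives $|p(w+v'+\zeta v)-p(w)|\le(e^{2/3}-1)|p(w)|<|p(w)|$. ∎

**Lemma 4.2.** *Let $D\ge1$ and $\eta=1/(1200L^3D)$. Suppose that a loop of size at most $L$ has a chain of length $d(L,\eta)$. For every finite set $\mathcal P$ of polynomials of total degree at most $D$, some real transition is monotone for all members of $\mathcal P$.*

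*Proof.* Put $\gamma=1/(12LD)$. By Lemmas 3.4 and 3.7, the loop has a polynomial run or a $\gamma$-expanding ball. In the second case, delete the rows $I$ of that ball and repeat. The chain remains a chain when rows are deleted.

We end with $h\le L$ balls $(W_a,o_a,\lambda_a,I_a)$ and a polynomial run $\bar x(\tau)$ of the remaining rows. Ball $a$ has positive slack on $I_a$, and zero slack on all rows that are deleted later or never.

*A family of transitions.* Fix an integer $Z>D\max(1,\deg\bar x)$ and put $E_a=Z^{h+1-a}$. Take any points $w_a$ of the balls, with corresponding vectors $v_a$. Define
$$\theta_a=\frac{\lambda_a}{1+\lambda_a},\qquad w_a'=w_a+\lambda_a(w_a+v_a)=\frac{w_a+\theta_av_a}{1-\theta_a},$$
$$x=\bar x(\tau)+\sum_a\tau^{E_a}w_a,\qquad x'=\bar x(\tau+1)+\sum_a\tau^{E_a}w_a' .$$
In a row of $I_a$, the slack of $(x,x')$ is a polynomial in $\tau$ of degree $E_a$ with positive leading coefficient. In an undeleted row, it equals the slack of the run. So $(x,x')$ is a transition for every large integer $\tau$.

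*Leading terms.* For $p\in\mathcal P$ and variables $\xi_a\in W_a$, expand
$$p\Big(\bar x(\tau)+\sum_a\xi_a\Big)=\sum_{m,l}\tau^l\,p_{m,l}(\xi_1,\dots,\xi_h),$$
where $m=(m_1,\dots,m_h)$ and $p_{m,l}$ is homogeneous of degree $m_a$ in $\xi_a$.

If only $m=0$ occurs, then $p(x)$ and $p(x')$ are the values of one univariate polynomial at $\tau$ and $\tau+1$. The transition is then monotone for $p$ when $\tau$ is large.

Otherwise, let $\hat p=p_{m,l}$ be the nonzero term with lexicographically largest index $(m_1,\dots,m_h,l)$. It has $m\ne0$. All entries of all indices are less than $Z$, so this term alone has the largest exponent $E=l+\sum_am_aE_a$. Hence

$$p(x)=\tau^E\big(\hat p(w)+o(1)\big),\qquad p(x')=\tau^E\big(\hat p(w')+o(1)\big). \tag{6}$$

*Choosing the points.* The product of all the $\hat p$ is nonzero and has degree at most $D$. Apply Lemma 4.1 to it on the orthogonal product $W_1\times\dots\times W_h$, with the origin moved to $(o_1,\dots,o_h)$. This chooses each $w_a$ in its ball.

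Fix one $\hat p$, and replace $w_a$ by $w_a+\theta_av_a$ for $a=1,\dots,h$ in turn. At step $a$, put $w_a+\zeta v_a$ in position $a$ and regard $\hat p$ as a polynomial in $\zeta$. Its degree is at most $m_a$. Since $h\gamma\le1/(12D)$, all its roots $\zeta_i$ have modulus greater than 1.

The step thus multiplies the value by $\prod_i(1-\theta_a/\zeta_i)$. This factor is positive and at least $(1-\theta_a)^{m_a}$, with strict inequality if $m_a\ge1$. Dividing each block by $1-\theta_a$ then multiplies the value by $\prod_a(1-\theta_a)^{-m_a}$. As $m\ne0$, we get $\hat p(w')/\hat p(w)>1$.

By (6), a sufficiently large $\tau$ serves all members of $\mathcal P$. ∎

**Theorem 4.3.** *There is an absolute constant $c$ such that every rational or real SLC loop of size $L$, with a cover of total degree at most $D\ge1$, has an MΦRF of depth at most $D^2(L+\log D)^c$.*

*Proof.* No real transition is monotone for all members of a cover. By Lemma 4.2, there is no chain of length $d(L,1/(1200L^3D))$, which is at most $D^2(L+\log D)^c$ for a suitable $c$. Apply Lemma 2.2. ∎

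### 4.2 Consequences

An MΦRF of depth $d$ can be synthesized, when one exists, in time polynomial in $d$ and the bit-size of the loop [2]. Trying $d=1,2,\dots$ gives the following.

**Corollary 4.4.** *There is a procedure that receives only a rational or real SLC loop and, if the loop has a cover of total degree $D$, returns an MΦRF in time polynomial in $L$ and $D$.*

In particular, the procedure takes polynomial time on loops that have a polynomial ranking function of polynomially bounded degree. Such a function may itself have exponentially many monomials.

The bound extends to arguments that examine several iterations at once.

**Corollary 4.5.** *Let $\mathcal P$ have total degree $D$. Suppose that every run $x_0,\dots,x_K$ of a rational or real SLC loop contains a pair $(x_i,x_j)$, with $i<j$, ranked by a member of $\mathcal P$. Then the loop has an MΦRF of depth polynomial in $L$, $D$ and $K$.*

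*Proof.* The runs with $K$ transitions form a rational polyhedron. As in Section 2.3, the hypothesis therefore holds for real runs.

Form a loop with states $(x_0,\dots,x_{K-1})$, requiring $(x_i,x_i')\in\mathcal Q$ for all $i$ and $x_i'=x_{i+1}$ for $i<K-1$. Its size is at most $3LK$, and its transitions are the runs $x_0,\dots,x_K$ of $\mathcal Q$.

A chain $z$ of length $d+K-1$ for $\mathcal Q$ gives a chain of length $d$ for the new loop, with $i$-th block $z_j^{(i)}=\sum_a\binom iaz_{j+a}$. Indeed, this block has slacks $\sum_a\binom ias_{j+a}\ge0$, and $z_j^{(i)}+z_{j+1}^{(i)}=z_j^{(i+1)}$.

Apply Lemma 4.2 to the polynomials $p(x_i)$, for $p\in\mathcal P$ and $i<K$. Their total degree is $DK$. For some $d$ polynomial in $L,D,K$, such a chain would give a run whose every step is monotone for all of $\mathcal P$. No pair in that run is ranked, a contradiction. ∎

This includes *piecewise* polynomial ranking functions on any partition of the states into $K$ sets, however complicated the sets are. Two of the states $x_0,\dots,x_K$ lie in the same set, and the polynomial of that set ranks them.

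Theorem 4.3 also turns lower bounds on depth, which can be checked by linear programming, into lower bounds on degree.

**Example 4.6.** For an integer $N\ge2$, consider
$$\mathtt{while}\ (x_1\ge1,\ 0\le x_2\le Nx_1)\ \mathtt{do}\ x_1'=2x_1,\ x_2'=2x_2+x_1 .$$
Its size is $O(\log N)$. Along a chain, the ratio of the second coordinate to the first increases by 1 at each step. So $z_j=(1,j)$ is a longest chain, and the optimal depth is $N+1$. Every cover therefore has total degree at least $N^{1/2-o(1)}$.

In contrast, the quotient $2(N-x_2/x_1)$ ranks every transition. The theorem thus does not extend to rational functions.

Over the integers, Theorem 4.3 applies to covers that are valid on the convex hull of the integer transitions, with $L$ the size of that hull. It fails for covers that are valid only at integer points.

**Example 4.7.** The loop $\mathtt{while}\ (0\le x\le1)\ \mathtt{do}\ x'=1-2x$ has the integer transitions $0\to1$ and $1\to-1$. Both are ranked by $2+x-3x^2$. No linear function decreases on both, so there is no MΦRF.

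## 5 Loops for which large depth is necessary

We now show that Theorem 4.3 has the right form. The linear covers in this section come from the following observation.

**Lemma 5.1.** *Suppose that every transition has state $x=u\,(1,c)$ and displacement $y=v\,(1,c')$, where $u,v\ge1$ and $(c,c')$ belongs to a compact set $\mathcal C$. Suppose that there are $m$ hyperplanes such that each pair in $\mathcal C$ is strictly separated by one of them. Then the loop has a cover by $2m$ linear functions.*

*Proof.* Take a defining function of each hyperplane, with both signs. By compactness, there is $\delta>0$ such that each pair has $f(c)\ge\delta$ and $f(c')\le-\delta$ for one of these functions $f$. Let $\rho$ be the homogeneous linear function with $\rho(1,c)=f(c)/\delta$. Then $\rho(x)\ge0$ and $\rho(x)-\rho(x+y)=-\rho(y)\ge1$. ∎

### 5.1 The exponent is optimal

The idea is to make a chain follow a polygonal approximation of a parabola. The polygon has $2^k$ edges, and the chain spends about $2^k$ steps on each. Repeated folding describes the polygon with $O(k)$ constraints and maps all its edges onto one. A single family of about $2^k$ hyperplanes can then detect progress on all edges.

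**Theorem 5.2.** *For each $k\ge1$, there is an SLC loop of size $O(k)$ that has a cover by $O(k^22^k)$ linear functions, and whose MΦRFs all have depth at least $4^k/2$. Hence Theorem 4.3 fails, for every $c$, if $D^2$ is replaced by $D^{2-\epsilon}$ with $\epsilon>0$.*

*Proof.* Define a polytope and a linear function by
$$\Pi=\{(c_0,\dots,c_k):\ c_s\ge|c_{s-1}-2^{-s}|\ \ (1\le s\le k),\ \ c_k\le2^{-k}\},$$
$$q(c)=2\cdot4^{-k}+\sum_{s=1}^k\big(2^{1-s}c_{s-1}-4^{-s}\big).$$
Downward induction gives $0\le c_s\le2^{-s}$ on $\Pi$. Let $e_s=c_s-|c_{s-1}-2^{-s}|\ge0$. Telescoping yields

$$q(c)-c_0^2=2\cdot4^{-k}-c_k^2+\sum_{s=1}^k\big(c_s^2-(c_s-e_s)^2\big)\ \ge\ 4^{-k}+\sum_{s=1}^ke_s^2 . \tag{7}$$

The loop has state $(u,X)$ and displacement $(v,Y)$, with $X,Y\in\mathbb R^{k+1}$. Its constraints are
$$u\ge1,\qquad X\in u\Pi,\qquad Y\in v\Pi,\qquad v=u+X_0,\qquad Y_0=X_0+u\,q(X/u).$$
All are linear, and all but the first are homogeneous. The size is $O(k)$. With $c=X/u$ and $c'=Y/v$, the two equations say that

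$$v=u(1+c_0),\qquad c_0'-c_0=\frac{q(c)-c_0^2}{1+c_0}. \tag{8}$$

*The depth.* Each $c_0\in[0,1]$ extends to a point of $\Pi$ with all $e_s=0$. At such a point, (7) and (8) give $0<c_0'-c_0\le2\cdot4^{-k}$. Start with $u=1$ and $c_0=0$, and iterate (8), always taking this extension. The first $4^k/2$ iterations keep $c_0$ in $[0,1]$. The vectors $u(1,c)$ thus form a chain of length $4^k/2-1$, and Lemma 2.2 gives the lower bound.

*The cover.* Let $\mathcal C$ be the compact set of pairs in $\Pi\times\Pi$ that satisfy the second equation of (8). For $1\le i\le k$, let $\Gamma_i$ be the set of multiples of $4^{-i}/(4k+4)$ in $[0,2^{2-i}]$. It has $O(k2^i)$ elements. We use the following hyperplanes, $O(k^22^k)$ in all:

- $c_{s-1}=2^{-s}$, for $1\le s\le k$;
- $f=\theta$, where $\theta\in\bigcup_i\Gamma_i$ and $f$ is $c_k$ or one of the functions $c_s\pm(c_{s-1}-2^{-s})$.

Take $(c,c')\in\mathcal C$, and let $E=\max(2^{-k},e_1,\dots,e_k)$, computed at $c$. By (7) and (8), $c_0'-c_0\ge E^2/2$.

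Suppose that no hyperplane of the first kind strictly separates $c$ from $c'$. Then, for each $s$, the relation $c_{s-1}=2^{-s}\pm(c_s-e_s)$ holds at both points with the same sign. In particular, $e_s$ and $e_s'$ are values of the same function $f$ from our list, and
$$|c_0'-c_0|\le|c_k'-c_k|+\sum_s|e_s'-e_s|.$$
So some $f$ in the list has $f(c)\in[0,E]$, $f(c')\ge0$ and $|f(c')-f(c)|\ge E^2/(2k+2)$.

Choose $i\in\{1,\dots,k\}$ with $2^{-i}\le E<2^{1-i}$. The change in $f$ is at least twice the spacing of $\Gamma_i$. An element of $\Gamma_i$ therefore lies strictly between $f(c)$ and $f(c')$, and Lemma 5.1 applies. ∎

### 5.2 The size of the loop cannot be ignored

**Theorem 5.3.**

1. *For each $n\ge1$, some SLC loop with $n$ variables has a quadratic ranking function and needs depth at least $n$.*
2. *For each $k\ge1$, some SLC loop has a cover by $O(k^7)$ linear functions and needs depth at least $2^k-1$.*

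*Proof.* (1) Write $x_0=1$, and take the guard $x_n=0$ with the updates $x_i'=x_i+x_{i-1}$ for $1\le i\le n$. The zero vector, followed by the $n$ unit vectors, is a chain of length $n-1$.

Identify a state with the coefficient vector of $f(t)=\sum_{i=0}^nx_it^i$. Let $U$ be multiplication by $1+t$ modulo $(1+t)^{n+1}$. Then $U^{n+1}=0$, and $U$ agrees with the update when $x_n=0$. The nonnegative quadratic $\sum_{j=0}^n\|U^jf\|^2$ therefore drops by $\|f\|^2\ge1$ on every transition.

(2) Let $d=2^k$, and consider the dyadic intervals of length at most $d/2$ in $\{0,\dots,d-1\}$. Assign to each interval $I$ a vector $v_I\in\{\pm1\}^N$, so that $|\langle v_I,v_{I'}\rangle|\le N/(4k^2)$ for $I\ne I'$. By Hoeffding's inequality, a random choice succeeds with positive probability for some $N=O(k^5)$. Put $a_j=\sum_{I\ni j}v_I\in[-k,k]^N$.

For $i\le d-2$, the set $\{0,\dots,i\}$ is a disjoint union of at most $k$ of these intervals. Let $f_i$ be the sum of the functions $\langle v_I,\cdot\rangle/N$ over them. Then $f_i(a_j)$ is within $\frac14$ of 1 for $j\le i$, and within $\frac14$ of 0 for $j>i$. Also $|f_i(a)|\le k\|a\|_\infty$ for all $a$.

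Put $R=64d$ and $z_j=R^{j(j-1)/2}(1,a_j)$. Let the pairs $(x,y)$ of the loop be the nonnegative combinations of $(z_j,z_{j+1})$, $0\le j\le d-2$, whose first coordinate is at least 1. The $z_j$ form a chain of length $d-2$.

In the notation of Lemma 5.1, a transition has $c=\sum_jw_ja_j$ and $c'=\sum_jw_j'a_{j+1}$. Here $w$ and $w'$ are probability vectors, and $w_j'$ is proportional to $w_jR^j$. Let $i$ be the largest index with $w_i\ge1/(8d)$. The mass of $w$ above $i$ is at most $\frac18$. The mass of $w'$ below $i$ is at most $8d/R=\frac18$.

Hence $f_i(c)\ge\frac58$ and $f_i(c')\le\frac38$, so $\|c-c'\|_\infty\ge1/(4k)$. Every such pair in $[-k,k]^N$ is strictly separated by a hyperplane that fixes one coordinate at a multiple of $1/(8k)$. There are $O(k^2N)$ of these hyperplanes, and Lemma 5.1 applies. ∎

## 6 Conclusions

For a nonempty rational or real SLC loop, let $D_*$ be the least total degree of a cover and $d_*$ the least depth of an MΦRF. The components of an MΦRF form a cover, so
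$$D_*\ \le\ d_*\ \le\ D_*^2\,(L+\log D_*)^{O(1)},$$
and the exponent 2 cannot be lowered. The length of the longest chain thus measures, up to a polynomial, the total degree needed by any of the ranking arguments considered here.

We have not optimized the exponent of $L$. For covers by $D$ linear functions and loops of unrestricted size, the worst-case depth lies between $2^{\Omega(D^{1/7})}$, by Theorem 5.3, and $3^D$, by [15].

Several ingredients of our proofs have precedents. Chains and Lemma 2.2 come from [1]. Exact exponential modes appear in the geometric nontermination arguments of Leike and Heizmann [9], and in the decision procedures for termination of Karimov, Ouaknine and Worrell [7] and of Wang and Tan [13]. The last two works also satisfy the constraints in layers, each layer dominating the next. The linear selection and the binomial construction in Lemma 3.2 appear in [7, Lemma 4 and Theorem 12], and the minimal positive dependences in Lemma 3.3 appear in [13, Section 3]. These works construct infinite runs, whereas a depth bound has to use a finite chain of controlled length.

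The recurrence in Lemma 3.5 is the familiar fact that least-squares optimal control has linear feedback. The folding in Theorem 5.2 follows Ben-Tal and Nemirovski [4] and Yarotsky's approximation of the square function [14]. The dyadic encoding in Theorem 5.3 is a standard way to represent comparisons with a large margin.

Other classes of ranking functions are known to be complete in their settings. Neumann, Ouaknine and Worrell [10] prove completeness of polynomial ranking functions for a class of programs with compact semialgebraic guards. Piecewise quotients of linear functions are complete for real SLC loops [7]. Example 4.6 shows that quotients can be exponentially more succinct than polynomial covers, measured by degree, even on loops that have an MΦRF.
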